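\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tauB}{\overline{\tau}}
\newcommand{\Fn}{\widehat{F}_n}
\newcommand{\qn}{\widehat{\xi}_n}

\title{\Large\sc A short proof of the Bahadur representation for sample quantiles of functionals of Gaussian sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\small\begin{minipage}{12cm}
We derive Coeurjolly's Bahadur representation for functionals of dependent Gaussian sequences from an elementary integral inequality and the classical variance bound. No Hermite coefficient is computed, and the functional may be merely measurable. A short additional argument shows that only the Hermite rank at the quantile itself matters.
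\end{minipage}}
\end{center}

\section{Introduction}

This note concerns the approximation of a sample quantile by an average of indicators when the data are dependent. We first fix the notation. Let $X(1),\ldots,X(n)$ have common distribution function $F$, and let $\Fn(u)=n^{-1}\sum_{i=1}^n\mathbf{1}_{\{X(i)\leq u\}}$. For a fixed $0<p<1$, the quantile and the sample quantile are
$$
\xi=\inf\{u:F(u)\geq p\}\qquad\mbox{and}\qquad \qn=\inf\{u:\Fn(u)\geq p\}.
$$
When $f=F'(\xi)$ exists and is positive, a Bahadur representation is an estimate of the remainder $R_n$ in
$$
\qn-\xi=\frac{p-\Fn(\xi)}{f}+R_n .
$$

For independent data and a twice differentiable $F$, \citet{Bahadur66} bounded $R_n$ almost surely by $n^{-3/4}$ up to logarithmic factors, and \citet{Kiefer67} found its exact order. Almost sure bounds under dependence can be found in \citet{Wu05} for linear processes, in \citet{Wendler11} for mixing sequences, and in \citet{Coeurjolly08} for functionals $X(i)=g(Y(i))$ of a Gaussian sequence. \citet{Ghosh71} showed that one derivative of $F$ is enough for $R_n=o_{\PP}(n^{-1/2})$ in the independent case, and \citet{Coeurjolly07} obtained the counterpart of this result for Gaussian functionals, with short or long memory. This last theorem is our subject.

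Coeurjolly's proof splits $g$ into monotone branches, finds an equivalent for each Hermite coefficient of the indicator of a shrinking set, and sums these equivalents over all orders. It then verifies the hypotheses of a convergence criterion quoted from Ghosh. We know of no later simplification. The limit theorems of \citet{Dehling89} and \citet{Csorgo96} for the empirical process offer another route to quantiles, but they are much deeper than the theorem, and they use the least Hermite rank over the whole line instead of a local one.

The proof given here needs neither the branches, nor the coefficients, nor Ghosh's criterion. The observation is that a normalized remainder of size $\varepsilon$ forces the rescaled sample distribution function away from its expected slope on a whole interval, so that its integrated squared error is at least $\varepsilon^3/3$. The mean of that integral involves only a bias and a variance, and the variance is small because the indicator of a small set has a small $L^2$ norm. In particular, no supremum of a random process has to be controlled. The argument also replaces an incorrect estimate in the original proof (Remark~\ref{rem-order}).

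Several ingredients are borrowed. The normalization and the equivalence \eqref{switch} are those of Ghosh and Coeurjolly. Lemma~\ref{lem-var} is classical; see \citet{Arcones94} or \citet[Section~4.1]{Coeurjolly08} for the covariance inequality behind it. Bounding increments of the empirical process through Parseval's identity goes back at least to \citet{Dehling89}, and $L^2$ bounds on such increments are used for Bahadur representations under other forms of dependence, recently by \citet{Zhai26}. \citet{Wendler11} reads the remainder from the inverse of the local empirical process, using uniform bounds and a theorem of \citet{Vervaat72}. Our integral inequality takes the place of that step. It is a variant of the familiar comparison between the L\'evy distance and integral distances of monotone functions.

Section~\ref{sec-result} states the theorem, a sharper version and a central limit theorem. Section~\ref{sec-proofs} contains the proofs.

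\section{Main result}\label{sec-result}

Throughout, $(Y(i))_{i\geq1}$ is a stationary Gaussian sequence of standard normal variables whose correlation function satisfies, for some $\alpha>0$,
\begin{equation}\label{hyporho}
|\rho(i)|=\mathcal{O}(i^{-\alpha})\qquad\mbox{as } i\to+\infty .
\end{equation}
We observe $X(i)=g(Y(i))$, where $g:\RR\to\RR$ is measurable. We write $Y$ for a standard normal variable and $\phi$ for its density.

We need one standard fact about the Hermite polynomials $H_j$, normalized by $\E H_j(Y)^2=j!$. Let $\E h(Y)^2<\infty$ and $c_j(h)=\E[h(Y)H_j(Y)]$. Then $h$ has the orthogonal expansion $\sum_{j\geq0}c_j(h)H_j/j!$, and
\begin{equation}\label{mehler}
\E\big[h(Y(i))\,h(Y(k))\big]=\sum_{j\geq0}\frac{c_j(h)^2}{j!}\,\rho(i-k)^j .
\end{equation}
For $i=k$ this is Parseval's identity. The Hermite rank of $h$ is $\inf\{j\geq0:c_j(h)\neq0\}$, with $\inf\emptyset=+\infty$.

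The only condition on $g$ is the following.

\medskip
\noindent\textbf{Assumption D.} The distribution function $F$ of $g(Y)$ is differentiable at the point $\xi$, and $f=F'(\xi)>0$.
\medskip

\noindent It implies $F(\xi)=p$. For $u\in\RR$, let $\tau(u)\geq1$ be the Hermite rank of
$$
h_u(t)=\mathbf{1}_{\{g(t)\leq u\}}-F(u).
$$
Fix any neighborhood $N$ of $\xi$ and put
$$
\tau_p=\tau(\xi),\qquad \tauB_p=\min_{u\in N}\tau(u).
$$
Both are finite, because $\E h_\xi(Y)^2=p(1-p)>0$. Finally, for integers $\tau\geq1$ and $n\geq2$, let
$$
r_n(\alpha,\tau)=\begin{cases}
n^{-1/2}&\mbox{if }\alpha\tau>1,\\
n^{-1/2}\log(n)^{1/2}&\mbox{if }\alpha\tau=1,\\
n^{-\alpha\tau/2}&\mbox{if }\alpha\tau<1.
\end{cases}
$$

\begin{theorem}\label{bahadur}
If \eqref{hyporho} and Assumption D hold, then
\begin{equation}\label{rep}
\qn-\xi=\frac{p-\Fn(\xi)}{f}+o_{\PP}\big(r_n(\alpha,\tauB_p)\big)\qquad\mbox{as }n\to+\infty.
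\end{equation}
\end{theorem}

\begin{remark}
This contains Theorem~1 of \citet{Coeurjolly07} in all three regimes. That theorem assumes $|\rho(i)|\sim i^{-\alpha}$, $F'(\xi)>0$, and that $g$ is a $\mathcal{C}^1$-diffeomorphism on open sets $U_1,\ldots,U_L$, each containing one solution of $g(t)=\xi$. Its rank $\tauB_p$ is the one above for $N=\bigcup_i g(U_i)$, which is an open set containing $\xi$.
\end{remark}

With a little more work, the neighborhood can be removed from the statement. This refinement is not used in the proof of Theorem~\ref{bahadur}.

\begin{theorem}\label{pointwise}
Under the same hypotheses, \eqref{rep} holds with $\tau_p$ in place of $\tauB_p$.
\end{theorem}

\begin{corollary}\label{clt}
If moreover $\alpha\tau_p>1$, then
$$
\sqrt{n}\,(\qn-\xi)\stackrel{d}{\longrightarrow}\mathcal{N}\big(0,\sigma^2(h_\xi)/f^2\big),
\qquad\mbox{where}\quad
\sigma^2(h)=\sum_{i\in\ZZ}\sum_{j\geq1}\frac{c_j(h)^2}{j!}\,\rho(i)^j .
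$$
\end{corollary}

Indeed, the theorem of \citet{Breuer83} states that $n^{-1/2}\sum_{i=1}^n h(Y(i))$ converges in law to $\mathcal{N}(0,\sigma^2(h))$ whenever $h$ is square integrable, has Hermite rank $\tau\geq1$, and $\sum_i|\rho(i)|^\tau<\infty$. The corollary follows by taking $h=h_\xi$ and applying Theorem~\ref{pointwise}.

\begin{remark}
The two ranks can differ. Take $g(t)=\max(t-1,-2t-2)$ and $p=\PP(|Y|\leq1)$. For small $u$ we have $\{g\leq u\}=[-1-u/2,\,1+u]$, so $\xi=0$ and $f=3\phi(1)/2$. Since $c_1(h_u)=\phi(1+u/2)-\phi(1+u)$ and $c_2(h_0)=-2\phi(1)$, we get $\tau_p=2$, whereas $\tauB_p=1$ for every $N$. For $1/2<\alpha<1$, Theorem~\ref{bahadur} yields only $\qn-\xi=o_{\PP}(n^{-\alpha/2})$, while Corollary~\ref{clt} gives asymptotic normality at rate $\sqrt n$.
\end{remark}

\section{Proofs}\label{sec-proofs}

\subsection{Auxiliary Lemma}

Write $S_n(h)=n^{-1}\sum_{i=1}^n h(Y(i))$.

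\begin{lemma}\label{lem-var}
For each integer $\tau\geq1$ there is a constant $C$, depending only on $\rho$ and $\tau$, such that for all $n\geq2$ and all square integrable $h$ of Hermite rank at least $\tau$,
$$
\E S_n(h)^2\leq C\,r_n(\alpha,\tau)^2\;\E h(Y)^2 .
$$
\end{lemma}

\begin{proof}
Since $|\rho|\leq1$, the series \eqref{mehler} is at most $|\rho(i-k)|^\tau\,\E h(Y)^2$. Summing over $i$ and $k$ gives $\E S_n(h)^2\leq \E h(Y)^2\; n^{-1}\sum_{|i|<n}|\rho(i)|^\tau$. By \eqref{hyporho}, the last factor is $\mathcal{O}\big(n^{-1}\sum_{i=1}^n i^{-\alpha\tau}\big)=\mathcal{O}(r_n(\alpha,\tau)^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{bahadur}}

Let $r_n=r_n(\alpha,\tauB_p)$, which tends to $0$, and set
$$
V_n=\frac{\qn-\xi}{r_n},\qquad
W_n=\frac{p-\Fn(\xi)}{f r_n},\qquad
T_n(y)=\frac{\Fn(\xi+yr_n)-\Fn(\xi)}{f r_n}.
$$
We must show that $V_n-W_n\to0$ in probability. Fix $\varepsilon>0$ and $M>0$.

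\medskip
\noindent\textbf{The integral inequality.} Since $\qn\leq u$ if and only if $p\leq\Fn(u)$, we have
\begin{equation}\label{switch}
V_n\leq y\iff W_n\leq T_n(y).
\end{equation}
Thus $V_n<y<W_n$ implies $y<W_n\leq T_n(y)$, and $W_n<y<V_n$ implies $T_n(y)<W_n<y$. In both cases $|T_n(y)-y|\geq|W_n-y|$. If $|V_n-W_n|>\varepsilon$, this holds on an interval of length $\varepsilon$ with endpoint $W_n$, so that
$$
\int_{W_n-\varepsilon}^{W_n+\varepsilon}(T_n(y)-y)^2\,dy\;\geq\;\int_0^\varepsilon s^2\,ds=\frac{\varepsilon^3}{3}.
$$
Separating the event $\{|W_n|>M\}$, we obtain from Markov's inequality and Fubini's theorem
\begin{equation}\label{key}
\PP(|V_n-W_n|>\varepsilon)\;\leq\;\frac{\E W_n^2}{M^2}+\frac{3}{\varepsilon^3}\int_{-M-\varepsilon}^{M+\varepsilon}\E(T_n(y)-y)^2\,dy .
\end{equation}

\medskip
\noindent\textbf{The two second moments.} As $W_n=-S_n(h_\xi)/(fr_n)$, Lemma~\ref{lem-var} gives $\E W_n^2\leq C/f^2$. Next, write
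$$
T_n(y)=\frac{a+S_n(d)}{fr_n},\qquad\mbox{with}\quad a=F(\xi+yr_n)-F(\xi)\quad\mbox{and}\quad d=h_{\xi+yr_n}-h_\xi .
$$
Up to sign, $d(Y)$ is the centered indicator of an event of probability $|a|$, so $\E d(Y)^2\leq|a|$. For $n$ large and all $|y|\leq M+\varepsilon$, the point $\xi+yr_n$ lies in $N$, so $d$ has Hermite rank at least $\tauB_p$. Lemma~\ref{lem-var} then gives
\begin{equation}\label{mse}
\E(T_n(y)-y)^2=\Big(\frac{a}{fr_n}-y\Big)^2+\frac{\E S_n(d)^2}{f^2r_n^2}
\;\leq\;\Big(\frac{a}{fr_n}-y\Big)^2+\frac{C|a|}{f^2}.
\end{equation}
By the definition of the derivative, $a=fyr_n+o(r_n)$ uniformly in $|y|\leq M+\varepsilon$. Hence the integral in \eqref{key} tends to $0$, and
$$
\limsup_{n\to+\infty}\PP(|V_n-W_n|>\varepsilon)\leq \frac{C}{f^2M^2}.
$$
Letting $M\to+\infty$ completes the proof. \qed

\begin{remark}\label{rem-order}
For fixed $y>0$, the bound $\Var T_n(y)=\mathcal{O}(r_n)$ obtained in \eqref{mse} cannot be improved in general. Take $g(t)=t$ and $\rho(i)=(1+|i|)^{-2}$, which is a correlation function by P\'olya's convexity criterion. Then $r_n=n^{-1/2}$, and all the covariances \eqref{mehler} are nonnegative. Keeping only the diagonal terms gives $\Var T_n(y)\geq a(1-a)/f^2\sim yr_n/f$. So the bound $\mathcal{O}(r_n^2)$ stated for this variance in Section~3.2 of \citet{Coeurjolly07}, where it is written $\E(W_n-Z_n)^2$, does not hold. It comes from summing equivalents of Hermite coefficients that are not uniform in their order. Only convergence to $0$ is needed there, so the theorem is unaffected.
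\end{remark}

\subsection{Proof of Theorem~\ref{pointwise}}

Repeat the preceding proof with $r_n=r_n(\alpha,\tau_p)$. Inequality \eqref{key}, the bound on $\E W_n^2$ and the equality in \eqref{mse} remain valid. It therefore suffices to show that $\E S_n(d)^2=o(r_n^2)$ uniformly in $|y|\leq M+\varepsilon$. All the estimates below are uniform in this range, where $|a|=\mathcal{O}(r_n)$. Split off the finitely many terms of low order:
$$
d=d^*+\sum_{1\leq j<\tau_p}\frac{c_j(d)}{j!}\,H_j .
$$
The function $d^*$ has rank at least $\tau_p$, and $\E d^*(Y)^2\leq\E d(Y)^2\leq|a|$. Thus $\E S_n(d^*)^2=\mathcal{O}(r_n^3)$ by Lemma~\ref{lem-var}.

Now fix $1\leq j<\tau_p$ and let $\beta=\min(\alpha,1/2)$. Lemma~\ref{lem-var} with $\tau=1$ gives $\E S_n(H_j)^2=\mathcal{O}(n^{-\beta})$. Since $\E H_j(Y)=0$, we have $|c_j(d)|=|\E[\mathbf{1}_A H_j(Y)]|$ for an event $A$ of probability $|a|$. H\"older's inequality gives $|c_j(d)|\leq\|H_j(Y)\|_{2/\beta}\,|a|^{1-\beta/2}$. Consequently
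$$
c_j(d)^2\;\E S_n(H_j)^2=\mathcal{O}\big(r_n^2\,(nr_n)^{-\beta}\big)=o(r_n^2),
$$
because $nr_n\to+\infty$. The triangle inequality in $L^2$ now yields $\E S_n(d)^2=o(r_n^2)$. \qed

\begin{thebibliography}{99}

\bibitem[Arcones(1994)]{Arcones94}
{\sc Arcones M.A.} (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. {\it Ann. Probab.} {\bf 22} 2242--2274.

\bibitem[Bahadur(1966)]{Bahadur66}
{\sc Bahadur R.R.} (1966). A note on quantiles in large samples. {\it Ann. Math. Statist.} {\bf 37} 577--580.

\bibitem[Breuer and Major(1983)]{Breuer83}
{\sc Breuer P. and Major P.} (1983). Central limit theorems for non-linear functionals of Gaussian fields. {\it J. Multivariate Anal.} {\bf 13} 425--441.

\bibitem[Coeurjolly(2007)]{Coeurjolly07}
{\sc Coeurjolly J.-F.} (2007). Bahadur representation of sample quantiles for functional of Gaussian dependent sequences under a minimal assumption. arXiv:math/0702440.

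\bibitem[Coeurjolly(2008)]{Coeurjolly08}
{\sc Coeurjolly J.-F.} (2008). Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. {\it Ann. Statist.} {\bf 36} 1404--1434.

\bibitem[Cs\"org\H{o} and Mielniczuk(1996)]{Csorgo96}
{\sc Cs\"org\H{o} S. and Mielniczuk J.} (1996). The empirical process of a short-range dependent stationary sequence under Gaussian subordination. {\it Probab. Theory Related Fields} {\bf 104} 15--25.

\bibitem[Dehling and Taqqu(1989)]{Dehling89}
{\sc Dehling H. and Taqqu M.S.} (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. {\it Ann. Statist.} {\bf 17} 1767--1783.

\bibitem[Ghosh(1971)]{Ghosh71}
{\sc Ghosh J.K.} (1971). A new proof of the Bahadur representation of quantiles and an application. {\it Ann. Math. Statist.} {\bf 42} 1957--1961.

\bibitem[Kiefer(1967)]{Kiefer67}
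{\sc Kiefer J.} (1967). On Bahadur's representation of sample quantiles. {\it Ann. Math. Statist.} {\bf 38} 1323--1342.

\bibitem[Vervaat(1972)]{Vervaat72}
{\sc Vervaat W.} (1972). Functional central limit theorems for processes with positive drift and their inverses. {\it Z. Wahrsch. Verw. Gebiete} {\bf 23} 245--253.

\bibitem[Wendler(2011)]{Wendler11}
{\sc Wendler M.} (2011). Bahadur representation for $U$-quantiles of dependent data. {\it J. Multivariate Anal.} {\bf 102} 1064--1079.

\bibitem[Wu(2005)]{Wu05}
{\sc Wu W.B.} (2005). On the Bahadur representation of sample quantiles for dependent sequences. {\it Ann. Statist.} {\bf 33} 1934--1963.

\bibitem[Zhai et~al.(2026)]{Zhai26}
{\sc Zhai P.S., Cheng M. and Wu W.B.} (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.

\end{thebibliography}

\end{document}
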